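# The Block Lower Bound for Dynamic Regret is Tight for Every Loss Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on dynamic regret are proved by cutting time into blocks and playing a fresh game in each. Matching upper bounds have been found one loss class at a time, often only up to logarithms. We prove that the block bound is tight in general when each block lets the reference move a constant distance. For every loss class, every bounded metric and every nondecreasing weighting of the path length, the minimax dynamic regret is within a factor 49 of this bound, once the budget pays for twelve crossings of the domain. No convexity, smoothness or bound on the dimension is needed.

For convex losses we also reduce shifting regret to static regret. Any static bound $R(n)$ of regular growth, such as $n^\alpha\log^\gamma(en)$, extends to $O(\sum_i R(n_i))$ on all segmentations simultaneously, with an absolute constant. Without regularity, the worst-case price of unknown change points is a factor $\Theta(\log\log n)$, where $n$ is the mean segment length.

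## 1 Introduction

An online learner chooses $x_t\in\mathcal X$ and then observes a loss $f_t$ from a known class $\mathcal F$. Its regret against references $y_1,\dots,y_T\in\mathcal X$ is
$$\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(y_t).$$
Static regret requires the reference to be constant. Dynamic regret [2] lets it move. Zhao, Qiu and Liu [1] studied the weighted constraint
$$\sum_{t=1}^{T-1} w_t\,\rho(y_t,y_{t+1})\le D \tag{1}$$
with Euclidean distance $\rho$ and $w_t=t^\beta$, $0\le\beta<1$. For convex Lipschitz losses plus a regularizer, they bounded the regret of proximal online gradient by $O(\sqrt{DT^{1-\beta}}+\sqrt T)$. They obtained a lower bound of this order by adding the regrets of separate blocks. They also deduced a bound $O(\sqrt{MT}+\sqrt T)$, free of logarithms, for references that shift $M$ times.

These proofs depend on one algorithm and one geometry. The underlying question, how hard it is to follow a moving reference, makes sense for any loss class:

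- Can an adversary ever do much better than playing separate blocks?
- Does the static regret determine the shifting regret, including at rates faster than $\sqrt T$?
- Must the learner know the budget or the weights?

We answer all three. Let $V(n)$ be the minimax static regret over $n$ rounds. Let $U(n)$ be the minimax regret over at most $n$ rounds against references that travel at most three diameters.

First, $U$ determines the minimax regret under (1), for budgets of at least twelve crossings, up to a factor 49 (Theorems 1 and 2). With unit weights and unit diameter this gives a scaling law valid for every loss class:
$$\text{minimax dynamic regret}\ \asymp\ D\cdot U(\lceil T/D\rceil),\qquad 12\le D\le T.$$

Second, for convex losses and regular rates, the minimax $M$-shifting regret has order $(M+1)\,V(\lceil T/(M+1)\rceil)$. Thus knowing the change points is worth only a constant factor (Theorem 3 and Corollary 3). For irregular rates it can be worth a factor $\log\log(T/M)$, and never more (Theorem 4).

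Third, for convex losses and regular rates, one algorithm is optimal for all these budgets and weights at once (Corollary 2).

## 2 Related work

### 2.1 Static regret

The static rate is $\sqrt n$ for convex Lipschitz losses and $\log n$ for strongly convex ones. Uniform convexity gives intermediate powers [3]. Abernethy et al. [4] express minimax regret through the concavity of the Bayes risk. The curvature of that function also characterizes mixability [5, 6], and approximate forms of mixability appear in [7]. Lemmas 3 and 4 build on these ideas and on two-point moduli of continuity [8].

### 2.2 Dynamic regret

Zhang, Lu and Zhou [9] attained the optimal unweighted rate for convex Lipschitz losses without knowing $D$. For strongly convex and exp-concave losses the rate is $T^{1/3}D^{2/3}$ up to logarithms [10]. Recent work improves the dependence on the dimension and the domain [11, 12, 13]. The reductions in [11, 12] use linear or quadratic surrogate losses in Euclidean space, and [12] shows that optimal interval regret alone does not imply optimal dynamic regret. Jacobsen and Orabona [14] identify linear dynamic regret with static regret in a product space. Weighted path length is studied further in [15]. We know of no earlier constant-factor result for arbitrary loss classes.

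### 2.3 Shifting regret

General reductions from static regret [16, 17] add at least order $\sqrt n$ on a segment of length $n$. The sharpest is RESET [18], which attains $O(\sum_i\sqrt{n_i})$ on all segmentations for bounded losses with a $\sqrt n$ static bound. Faster rates have been preserved under assumptions such as mixability or exp-concavity [16, 19, 20, 21]. For example, the efficient IRESET algorithm used in [11] attains $O(\sum_i\log^2 n_i)$ for strongly convex losses.

Theorem 3 assumes neither curvature nor a bound on the range of the losses. Its algorithm combines the nested structure of RESET with Fixed Share [19].

## 3 Notations and Assumptions

### 3.1 Notations

- Algorithms are deterministic and observe each loss function in full.
- The *length* of a path on an interval $I$ is the sum of $\rho(y_t,y_{t+1})$ over $t,t+1\in I$.
- $\mathrm{Loss}(I)$ is the learner's loss on $I$. $\mathrm{OPT}_b(I)$ is the infimum of $\sum_{t\in I}f_t(y_t)$ over paths of length at most $b$.
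- For $b\ge0$,
$$V_b(n)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_n\in\mathcal F}\ \max_{0\le t\le n}\big\{\mathrm{Loss}([1,t])-\mathrm{OPT}_b([1,t])\big\}.$$
We put $V=V_0$ and $U=V_3$. By Lemma 1, $V(n)$ is the usual minimax static regret.
- $\mathcal R^*(T,w,D)$ is the minimax regret after exactly $T$ rounds against all paths satisfying (1).
- Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $C$ involve absolute constants unless we say otherwise.

### 3.2 Assumptions

Assumption 1 holds throughout. Assumption 2 is used only where stated.

**Assumption 1.** The metric $\rho$ has diameter at most 1. The class $\mathcal F$ is nonempty, every $f\in\mathcal F$ is real-valued and attains its minimum, and $V(1)<\infty$. The weights satisfy $0<w_1\le\dots\le w_T$.

**Assumption 2.** $\mathcal X$ is a compact convex subset of a Hausdorff topological vector space. Every $f\in\mathcal F$ is convex and lower semicontinuous.

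The metric need not be related to this topology. The discrete metric $\rho(y,y')=\mathbb 1\{y\ne y'\}$ gives shifting regret. The composite losses of [1] satisfy Assumption 2.

## 4 Algorithm

The first algorithm restarts a base learner whenever it has done as well as every short path.

> **Algorithm 1 (restart when ahead).** Input: a block of $n$ rounds and a base learner $A$ for horizon $n$.
>
> 1. Start a copy of $A$, and let $s$ be the first round.
> 2. In round $t$, play the point chosen by the current copy.
> 3. If $\mathrm{Loss}([s,t])\le\mathrm{OPT}_1([s,t])$, start a fresh copy and set $s\leftarrow t+1$.

The test resembles the reset at zero in Page's CUSUM procedure [22].

The second algorithm has levels $0,\dots,L$ and runs for $N_L$ rounds. Its parameters are a budget $b$, powers of two $1=g_0=N_0\le g_1\le N_1\le\dots\le g_L\le N_L$, and positive numbers
$$\Gamma_l\ge V_b(N_l^2/g_l). \tag{2}$$
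A *level-$l$ base learner* is an algorithm with horizon $N_l$ whose loss on every prefix is at most $\mathrm{OPT}_b+2\Gamma_l$. One exists by (2).

> **Algorithm 2 (multilevel sharing).** Level 0 restarts its base learner every round. Level $l\ge1$ divides time into blocks of $N_l$ rounds, and each block into $K=N_l/g_l$ cells of $g_l$ rounds. It sets $\lambda=1536\,\Gamma_l/\log(K+1)$ and does the following in each block.
>
> 1. Expert 0 plays the points of level $l-1$. Expert $i\in\{1,\dots,K\}$ copies expert 0 until cell $i$ begins, and then runs a fresh level-$l$ base learner. The weights $v_0,\dots,v_K$ start uniform.
> 2. Given the experts' points $a_0,\dots,a_K$, play an $x\in\mathcal X$ such that
> $$f(x)\le-\lambda\log\sum_i v_ie^{-f(a_i)/\lambda}+\frac{\lambda\lceil\log_2(K+1)\rceil}{N_l}\quad\text{for all }f\in\mathcal F. \tag{3}$$
> 3. Multiply $v_i$ by $e^{-f_t(a_i)/\lambda}$ and normalize. At the end of a cell, set $v_i\leftarrow\frac{K}{K+1}v_i+\frac1{(K+1)^2}$.
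>
> The learner plays the points of level $L$.

We do not assume that (3) has a solution. Lemmas 3 and 4 derive this from the regret bound (2).

## 5 Theoretical results

### 5.1 General lower bound

Call block lengths $n_1,\dots,n_k$ *feasible* if their partial sums $t_i=n_1+\dots+n_i$ satisfy $t_k\le T$ and $\sum_i w_{t_i}\le D/4$. Define
$$\mathcal B(T,w,D)=\max_{\text{feasible }n_1,\dots,n_k}\ \sum_{i=1}^k U(n_i).$$

**Theorem 1.** $\mathcal R^*(T,w,D)\ge\mathcal B(T,w,D)$.

- **Origin.** This is the block argument of [1, 9], with unequal blocks and an arbitrary game in each.
- **Movement inside the blocks.** Using $V$ in place of $U$ would not give a tight bound. For strongly convex losses and Euclidean distance, $V$ is logarithmic while $U(n)$ has order $n^{1/3}$ up to logarithms [10].

### 5.2 Matching upper bound for every loss class

**Theorem 2.** If $D\ge12w_T$, then
$$\mathcal R^*(T,w,D)\le 49\,\mathcal B(T,w,D).$$

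**Corollary 1.**

(a) If $w_t=1$ and $12\le D\le T$, then $\mathcal R^*\asymp D\,U(\lceil T/D\rceil)$.

(b) Suppose $c_1n^\alpha\le U(n)\le c_2n^\alpha$ for $n\le T$, where $0<\alpha<1$. Let $w_t=t^\beta$ with $0\le\beta<\alpha/(1-\alpha)$, and let $12T^\beta\le D\le T^{1+\beta}$. With constants depending only on $\alpha$ and $\beta$,
$$c_1T^\alpha(D/T^\beta)^{1-\alpha}\ \lesssim\ \mathcal R^*\ \lesssim\ c_2T^\alpha(D/T^\beta)^{1-\alpha}.$$

Taking $\alpha=1/2$ gives both the rate $\sqrt{DT^{1-\beta}}$ and the threshold $\beta<1$ of [1]. For strongly convex Lipschitz losses, $\alpha=1/3$ gives $T^{(1-2\beta)/3}D^{2/3}$ for $\beta<1/2$, up to the logarithms in the known bounds on $U$.

### 5.3 One algorithm for all segmentations

Call $R:[1,\infty)\to(0,\infty)$ *regular* if it is nondecreasing and $s\mapsto\log R(e^s)$ is concave. The functions $c\,n^\alpha\log^\gamma(en)$ with $c>0$ and $\alpha,\gamma\ge0$ are regular. So are products and minima of two regular functions.

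**Theorem 3.** Let Assumption 2 hold, and let $R$ be regular with $V_b(n)\le R(n)$ for all $n$. For each $T$ there is an algorithm such that, for every loss sequence and every partition of $[1,T]$ into intervals $I_1,\dots,I_k$,
$$\mathrm{Loss}([1,T])\le\sum_{i=1}^k\Big(\mathrm{OPT}_b(I_i)+C\,R(|I_i|)\Big).$$

The constant does not depend on $\mathcal X$, $\mathcal F$, $b$ or $R$. For $b=0$, even a learner who is told the partition cannot guarantee regret below $\sum_iV(|I_i|)$, because the adversary can play a static game on each interval.

**Corollary 2.** Let Assumption 2 hold, and suppose $U\le R\le\kappa U$ for a regular $R$. For each $T$, one algorithm has regret at most $C\kappa\,\mathcal R^*(T,w,D)$ under (1), simultaneously for all nondecreasing $w$ and all $D\ge12w_T$.

### 5.4 Connections with $M$-shifting regret

Let $S(T,M)$ be the minimax regret against references that change at most $M$ times.

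**Corollary 3.** Let Assumption 2 hold, and suppose $V\le R$ for a regular $R$. For $0\le M<T$ and $n=T/(M+1)$,
$$(M+1)\,V(\lfloor n\rfloor)\le S(T,M)\le C\,(M+1)\,R(n).$$

For example, take convex Lipschitz losses plus $H(x)=\|x\|_2^q$ on the unit ball, with $q>2$. Their static regret is $O(n^\alpha)$ for $\alpha=\frac{q-2}{2q-2}<\frac12$ [3]. Their shifting regret is therefore $O((M+1)^{1-\alpha}T^\alpha)$, a rate that an additive $\sqrt n$ per segment would destroy.

Regularity cannot be dropped, and the next theorem gives the exact cost.

**Theorem 4.** Let $\rho$ be the discrete metric.

(a) Under Assumption 2, $V(n)\le U(n)\le C\,V(n)\log\log(16n)$.

(b) For every $n\ge2$ there are a compact interval and a convex 1-Lipschitz function $H$ on it such that the class $\{H(x),\ x+H(x)\}$ has
$$V(n)\le5\qquad\text{and}\qquad U(n)\ge\log\log(en)-3.$$

Let $12\le M\le T$ and $n=\lceil T/M\rceil$. By Corollary 1(a), the largest ratio $S(T,M)/(MV(n))$ over convex loss classes is $\Theta(\log\log n)$ as $n\to\infty$.

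## 6 Conclusion

For every loss class, following a long path is as hard, up to a constant, as following short paths in separate blocks. For convex losses with regular rates, following a shifting reference is as hard as the static problems on its segments.

These results concern regret and not running time. Algorithm 1 computes offline optima, and Algorithm 2 solves the convex feasibility problem (3). Theorem 2 does not cover budgets below $12w_T$, and for a general metric $U$ must still be evaluated. We have not optimized the constants.

## Appendix: Proofs

To *pad* a game is to fill its remaining rounds with one fixed loss and move the reference to a minimizer of that loss. Padding adds at most one move and does not decrease the regret.

**Lemma 1.** $V_b(n)$ is nonnegative, nondecreasing in $b$ and $n$, and subadditive in $n$. Moreover, $V(n)$ equals the minimax static regret after exactly $n$ rounds.

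*Proof.* Nonnegativity and monotonicity follow from the definition. For subadditivity, run two algorithms in succession, noting that restricting a path does not increase its length.

For the last claim, fix $f_1,\dots,f_t$ with $1\le t\le n$, and let $y$ minimize their sum up to $\varepsilon$. For every $x$, some $s\le t$ has $f_s(x)\ge f_s(y)-\varepsilon$. By repeating old losses, the adversary can therefore continue to round $n$ while lowering the regret against $y$ by at most $n\varepsilon$. So a guarantee at round $n$ holds at every round $t\ge1$. It also holds at $t=0$, since the regret after one round is nonnegative. ∎

**Proof of Theorem 1.** Fix an algorithm, feasible lengths $n_1,\dots,n_k$, and $\varepsilon>0$. After any history, the continuation of the algorithm is again an algorithm. Hence, for $i=1,\dots,k$ in turn, the adversary can use at most $n_i$ rounds to force regret at least $U(n_i)-\varepsilon$ against a path of length at most 3. Concatenate these games and pad to $T$ rounds.

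Game $i$ ends by round $t_i$. The moves inside it and the move out of it therefore cost at most $4w_{t_i}$. Thus (1) holds, and the regret is at least $\sum_iU(n_i)-k\varepsilon$. ∎

**Lemma 2.** Suppose $A$ has loss at most $\mathrm{OPT}_3+Q$ on every prefix of at most $n$ rounds, where $Q\ge0$. Then Algorithm 1 has regret at most $(1+2P)Q$ against every path of length $P$ on its block.

*Proof.* Call the rounds played by one copy a *phase*. Cut a phase $[s,e]$ greedily into maximal pieces on which the reference has length at most 1. Let $e_1<\dots<e_k=e$ be their right ends, and let $c_j$ be the reference's loss on piece $j$.

The guarantee of $A$ gives $\mathrm{Loss}([s,e_1])\le c_1+Q$. Let $j\ge2$. Any path of length at most 1 on $[s,e_{j-1}]$, followed by a jump and then piece $j$, has length at most 3. Also, no restart occurred after round $e_{j-1}$. Therefore
$$\begin{aligned}\mathrm{Loss}([s,e_j])&\le\mathrm{OPT}_3([s,e_j])+Q\\&\le\mathrm{OPT}_1([s,e_{j-1}])+c_j+Q\\&<\mathrm{Loss}([s,e_{j-1}])+c_j+Q.\end{aligned}$$
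So the regret in the phase is at most $kQ$.

If $k\ge2$, each of the first $k-1$ pieces, together with the move out of it, has length above 1. Then $k\le2(k-1)$ is at most twice the reference's length in the phase. Such phases contribute at most $2PQ$ in total.

If $k=1$ and the phase ends with a restart, its regret is at most 0 by the restart test. Only the last phase can end without a restart, and with $k=1$ it contributes at most $Q$. ∎

**Proof of Theorem 2.** Write $\mathcal B=\mathcal B(T,w,D)$. If $\mathcal B=0$, then $U(1)=0$, and playing each round separately gives $\mathcal R^*\le0$. Otherwise put $\mu=12\mathcal B/D$.

Partition $[1,T]$ from left to right into blocks $[s_i,t_i]$. The length $n_i$ is the least $n\ge1$ such that $U(n)\ge\mu w_{s_i}$ or the block reaches $T$. If $n_i\ge2$, Lemma 1 gives
$$U(n_i)\le2U(n_i-1)\le2\mu w_{s_i}. \tag{4}$$

We claim that these lengths are feasible. If not, let $k$ be maximal such that the first $k$ are feasible. These $k$ blocks end before $T$, and $\sum_{i\le k+1}w_{t_i}>D/4$. Since $w_{s_{i+1}}\ge w_{t_i}$,
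$$\mathcal B\ge\sum_{i\le k}U(n_i)\ge\mu\sum_{i\le k}w_{s_i}\ge\mu\sum_{i\le k-1}w_{t_i}>\mu\Big(\frac D4-2w_T\Big)\ge\frac{\mu D}{12}=\mathcal B.$$
This contradiction proves the claim. Hence $\sum_iU(n_i)\le\mathcal B$.

Run Algorithm 1 on block $i$ with a base learner for which $Q=U(n_i)+\varepsilon$. Let $P_i$ be the reference's length inside that block. Then $P_i=0$ when $n_i=1$, and $\sum_iw_{s_i}P_i\le D$. By Lemma 2 and (4), the regret is at most
$$\sum_i(1+2P_i)(U(n_i)+\varepsilon)\le\mathcal B+4\mu D+2T\varepsilon=49\mathcal B+2T\varepsilon.$$
Let $\varepsilon\to0$. ∎

**Proof of Corollary 1.** It suffices to estimate $\mathcal B$.

(a) Let $n=\lceil T/D\rceil$. A sequence of $\lfloor D/4\rfloor$ blocks of length $n$ is feasible. Conversely, $U(n_i)\le(1+n_i/n)U(n)$ by Lemma 1, so $\mathcal B\le\frac54D\,U(n)$.

(b) For the lower bound, use $k=\lfloor D/(4T^\beta)\rfloor$ blocks of length $\lfloor T/k\rfloor$. For the upper bound, put $\nu=\beta(1-\alpha)/\alpha<1$. For feasible lengths, Hölder's inequality gives
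$$\sum_in_i^\alpha\le\Big(\sum_in_it_i^{-\nu}\Big)^\alpha\Big(\sum_it_i^\beta\Big)^{1-\alpha}\le\Big(\sum_{t\le T}t^{-\nu}\Big)^\alpha D^{1-\alpha}\le\frac{T^\alpha(D/T^\beta)^{1-\alpha}}{(1-\nu)^\alpha}.\qquad∎$$

Assumption 2 holds from now on. For a finitely supported distribution $p$ on $\mathcal F$, let $\Phi(p)=\min_x\mathbb E_{f\sim p}f(x)$ be its Bayes risk. Define
$$m(n)=\sup_{p,h}\frac{\Phi(p)-\frac12\Phi((1+h)p)-\frac12\Phi((1-h)p)}{\mathbb E_ph^2+1/n}, \tag{5}$$
where $h$ ranges over functions on the support of $p$ with $|h|\le1$ and $\mathbb E_ph=0$.

The next two lemmas show that static regret bounds $m$, and that $m$ bounds the cost of mixing. The logarithm gained in Lemma 3 will pay for locating a change point.

**Lemma 3.** For all integers $n,N\ge1$,
$$m(n)\log(1+N/n)\le768\,V(N).$$

*Proof.* Fix $p$ and $h$, and put $\sigma^2=\mathbb E_ph^2$. For $\theta\in[0,1]$ let $p_\theta=(1+(2\theta-1)h)p$ and $\varphi(\theta)=\Phi(p_\theta)$. The function $\varphi$ is finite and is an infimum of affine functions. It is thus concave and upper semicontinuous, hence continuous on $[0,1]$. The numerator in (5) is
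$$J(\varphi)=\varphi(\tfrac12)-\tfrac12\varphi(0)-\tfrac12\varphi(1).$$

Let $\pi$ put mass $1/3$ at each of 0 and 1, and spread mass $1/3$ uniformly on $[0,1]$. Draw $\theta\sim\pi$, and then draw the losses independently from $p_\theta$. Let $\hat\theta_t$ be the posterior mean after $t$ losses. The next loss has conditional law $p_{\hat\theta_t}$, so the learner's conditional expected loss is at least $\varphi(\hat\theta_t)$. Given $\theta$, the best fixed point in hindsight has expected total loss at most $N\varphi(\theta)$. Therefore
$$V(N)\ge\sum_{t=0}^{N-1}\Delta_t(\varphi),\qquad\Delta_t(\varphi)=\mathbb E\varphi(\hat\theta_t)-\mathbb E\varphi(\theta).$$

We claim that every continuous concave $\varphi$ satisfies
$$\Delta_t(\varphi)\ge\frac{J(\varphi)}{768(1+\sigma^2t)}. \tag{6}$$
Both sides are linear in $\varphi$, continuous in the uniform norm, and zero on affine functions. By piecewise linear approximation, it suffices to treat $\varphi(\theta)=-(\theta-\tau)_+$ with $0<\tau<1$. By the symmetry $(\theta,h)\mapsto(1-\theta,-h)$, we may assume $\tau\le1/2$. Then $J(\varphi)=\tau/2$. Summing over samples $z$ of size $t$ and using $u-(u-v)_+=\min(u,v)$, we get
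$$\Delta_t(\varphi)=\sum_z\min\Big\{\int(\theta-\tau)_+\,p_\theta^{\otimes t}(z)\,d\pi,\ \int(\tau-\theta)_+\,p_\theta^{\otimes t}(z)\,d\pi\Big\}. \tag{7}$$

Define $\delta>0$ by $\delta^2=\tau/(128(1+\sigma^2t))$, and let $\theta^*=\tau+\delta\le3/4$. Then $p_{\theta^*}\ge2\min(\theta^*,1-\theta^*)\,p\ge\tau p$. For $|\theta-\tau|\le\delta$,
$$\mathrm{KL}\big(p_\theta^{\otimes t}\,\|\,p_{\theta^*}^{\otimes t}\big)\le t\,\chi^2(p_\theta\,\|\,p_{\theta^*})\le16t\delta^2\sigma^2/\tau\le1/8.$$
By Pinsker's inequality, each such product law is within total variation $1/4$ of $p_{\theta^*}^{\otimes t}$. Any two mixtures of them are therefore within $1/2$ of each other.

Restrict both integrals in (7) to $|\theta-\tau|\le\delta$, and view them as measures in $z$. The first has mass $\delta^2/6$. The second has mass at least $\delta^2/6$: this comes from the uniform part if $\delta\le\tau$, and otherwise the atom at 0 contributes $\tau/3\ge\delta^2/6$. Hence $\Delta_t(\varphi)\ge\delta^2/12$, which is (6).

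Finally, $1+\sigma^2t\le(\sigma^2+1/n)(n+t)$ and $\sum_{t=0}^{N-1}(n+t)^{-1}\ge\log(1+N/n)$. Sum (6) and take the supremum over $p$ and $h$. ∎

**Lemma 4.** Let $\lambda>0$ and $\lambda\ge2m(n)$. For any $k$ points $a_i\in\mathcal X$ and positive weights $v_i$ summing to 1, there is $x\in\mathcal X$ with
$$f(x)\le-\lambda\log\sum_iv_ie^{-f(a_i)/\lambda}+\frac{\lambda\lceil\log_2k\rceil}{n}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* It suffices to treat two points $a_0,a_1$. The general case follows by merging along a binary tree of depth $\lceil\log_2k\rceil$.

Let $\psi(f)$ be the first term on the right. We use Fan's minimax theorem [23]: minimum and supremum can be exchanged for a real function that is convex and lower semicontinuous in a variable from a compact convex set, and concave in a variable from a convex set. It therefore suffices to show, for every finitely supported $p$, that
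$$\Phi(p)\le\mathbb E_p\psi+\lambda/n. \tag{8}$$

Draw $f\sim p$, and then $Z\in\{0,1\}$ with $\Pr(Z=i\mid f)=v_ie^{(\psi(f)-f(a_i))/\lambda}$. Let $p_i$ be the law of $f$ given $Z=i$, and let $I(Z;f)$ be the mutual information. Then
$$\mathbb E\psi=\mathbb Ef(a_Z)+\lambda\,\mathbb E\log\frac{\Pr(Z\mid f)}{v_Z}\ge\mathbb E\Phi(p_Z)+\lambda I(Z;f). \tag{9}$$

Write $p_\theta=(1-\theta)p_0+\theta p_1$ and $\theta_0=\Pr(Z=1)$, so that $p=p_{\theta_0}$. Run the martingale $\theta_{j+1}=\theta_j\pm\min(\theta_j,1-\theta_j)$ with fair signs until it reaches $\{0,1\}$. It takes at most 2 steps in expectation, and its final value has the law of $Z$.

Each step replaces the current distribution $p'$ by $(1\pm h)p'$, for some $h$ admissible in (5). The Shannon entropy falls in expectation by
$$\tfrac12\mathbb E_{p'}\big[(1+h)\log(1+h)+(1-h)\log(1-h)\big]\ge\tfrac12\mathbb E_{p'}h^2.$$
By (5), the expected fall in $\Phi$ is at most $\lambda$ times the expected fall in entropy, plus $\lambda/(2n)$. Both functions are bounded on the segment, so we may sum up to the stopping time. The total expected fall in entropy is $I(Z;f)$. Thus
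$$\Phi(p)-\mathbb E\Phi(p_Z)\le\lambda I(Z;f)+\lambda/n.$$
Together with (9), this proves (8). ∎

**Lemma 5.** Algorithm 2 is well defined. Put $g_{L+1}=\infty$. For every partition $\mathcal I$ of $[1,N_L]$ into intervals,
$$\mathrm{Loss}([1,N_L])-\sum_{I\in\mathcal I}\mathrm{OPT}_b(I)\lesssim\sum_{I\in\mathcal I}\sum_{l=0}^L\Gamma_l\Big(\mathbb 1\{|I|\ge g_l\}+\frac{\min(|I|,g_{l+1})}{N_l}\Big).$$

*Proof.* Lemma 3 and (2) give $m(N_l)\log(K+1)\le768V(N_lK)\le768\Gamma_l$. So $\lambda\ge2m(N_l)$, and (3) is solvable by Lemma 4.

*One block.* A *plan* assigns an expert to each cell. The sharing step defines a Markov prior on plans, under which a plan with $j$ changes has probability at least $e^{-1}(K+1)^{-1-2j}$. As in the usual analysis of Fixed Share, the first terms on the right of (3) sum over the block to
$$-\lambda\log\sum_{\text{plans}}\Pr(\text{plan})\,e^{-\text{loss of plan}/\lambda}.$$
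So the loss of level $l$ exceeds that of any plan with $j$ changes by at most
$$\lambda\big(1+(1+2j)\log(K+1)+\lceil\log_2(K+1)\rceil\big)\le1536(6+2j)\Gamma_l.$$

Take $k$ disjoint intervals in the block, each a union of cells. Consider the plan that follows a freshly started base learner on each of them and expert 0 elsewhere. It has at most $2k$ changes. Hence the loss of level $l$ in the block is at most
$$\big(\text{sum of }\mathrm{OPT}_b\text{ over these intervals}\big)+\big(\text{loss of level }l-1\text{ elsewhere}\big)+10^4(1+k)\Gamma_l. \tag{10}$$

*All levels.* Fix a reference of length at most $b$ on each $I\in\mathcal I$. For $-1\le l<L$, let $E_l$ be the union of those cells of length $g_{l+1}$ that are not contained in a single $I\in\mathcal I$. Let $E_L=[1,N_L]$. Then $\emptyset=E_{-1}\subseteq E_0\subseteq\dots\subseteq E_L$.

Since $N_l$ divides $g_{l+1}$ for $l<L$, each $E_l$ with $l\ge0$ is a union of level-$l$ blocks. Also $|I\cap E_l|\le2\min(|I|,g_{l+1})$. So the number $u_l$ of these blocks satisfies
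$$u_l\le\frac2{N_l}\sum_I\min(|I|,g_{l+1}).$$

For each $I$, the set $I\cap(E_l\setminus E_{l-1})$ consists of at most two intervals, each a union of level-$l$ cells. It is empty unless $|I|\ge g_l$. Let $k_l$ count the intervals $I$ with $|I|\ge g_l$. Cutting these sets at block boundaries gives at most $2k_l+u_l$ intervals, and on each the reference has length at most $b$.

Write $\mathrm{Reg}_l$ for the regret of level $l$ on $E_l$ against the reference. Summing (10) over the blocks of $E_l$ gives
$$\mathrm{Reg}_l\le\mathrm{Reg}_{l-1}+2\cdot10^4(k_l+u_l)\Gamma_l\qquad(l\ge1).$$
Finally $\mathrm{Reg}_0\le2\Gamma_0u_0$. Sum over $l$ and take the supremum over references. ∎

**Proof of Theorem 3.** Replace $R(n)$ by $\min\{R(n),nR(1)\}$. This function is regular, and it bounds $V_b$ by subadditivity. For the new $R$, the concave function $\log R(e^s)-s$ is largest at $s=0$. So $r(n)=R(n)/n$ is nonincreasing.

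*Choice of levels.* Let $T'$ be the least power of two with $T'\ge T$. We use the standard discretization of a quasi-concave function [24]. Start from $N_0=1$. While $N_{l-1}<T'$, let $N_l$ be the least power of two $N>N_{l-1}$ such that either $N=T'$ or
$$R(N)\ge2R(N_{l-1})\quad\text{and}\quad r(N)\le r(N_{l-1})/2. \tag{11}$$
The number $N_l/2$ violates one of the conditions in (11).

- If it violates the first, then $R(N_l)\le4R(N_{l-1})$. Put $g_l=N_{l-1}$.
- Otherwise $r(N_l)\ge r(N_{l-1})/4$. Put $g_l=N_l$.

In both cases
$$R(N_l)\le4R(g_l),\qquad r(N_{l-1})\le4r(g_l). \tag{12}$$
Regularity gives $R(N_l^2/g_l)\le R(N_l)^2/R(g_l)\le4R(N_l)$. Thus $\Gamma_l=4R(N_l)$ satisfies (2).

*Cost of one interval.* Fix an interval of $n$ rounds, and let $j\le L$ be the largest index with $g_j\le n$. Conditions (11) hold at every step except possibly the last. With (12), this gives
$$\sum_{l\le j}R(N_l)\le3R(N_j)\le12R(n),$$
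$$\sum_{l<j}r(N_l)\,g_{l+1}\le4\sum_{l<j}R(g_{l+1})\le48R(n),$$
$$\sum_{l\ge j}r(N_l)\,n\le3r(N_j)\,n\le12R(n).$$
The last inequality uses $r(N_j)\le4r(g_{j+1})\le4r(n)$ if $j<L$, and $n\le N_L$ if $j=L$. So the interval contributes at most a constant times $R(n)$ in Lemma 5.

Pad the game from $T$ to $T'$ rounds. This adds at most one interval, of fewer than $T$ rounds. Its cost is absorbed because $R(T)=\sum_i|I_i|\,r(T)\le\sum_iR(|I_i|)$. ∎

**Proof of Corollary 2.** Use Theorem 3 with $b=1$. Cut a path satisfying (1) greedily into maximal pieces $[s_i,t_i]$, $i\le k$, on which it has length at most 1. Let $n_i=t_i-s_i+1$. The regret is at most $C\kappa\sum_iU(n_i)$.

Each piece but the last, together with the move out of it, has length above 1. So $\sum_{i<k}w_{s_i}\le D$, and hence $\sum_iw_{t_i}\le D+2w_T\le7D/6$.

Group consecutive pieces greedily so that $\sum w_{t_i}\le D/4$ in each group. Every group but the last has sum above $D/4-w_T\ge D/6$, so there are at most 7 groups. Each group, shifted to begin at round 1, is feasible because $w$ is nondecreasing. Thus $\sum_iU(n_i)\le7\mathcal B\le7\mathcal R^*$. ∎

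**Proof of Corollary 3.** For the lower bound, play static games on $M+1$ intervals of at least $\lfloor n\rfloor$ rounds each. For the upper bound, use Theorem 3 with $b=0$. As in its proof, we may assume that $R(n)/n$ is nonincreasing. Then
$$\sum_iR(|I_i|)\le\sum_i\big(1+|I_i|/n\big)R(n)\le2(M+1)R(n).\qquad∎$$

**Proof of Theorem 4(a).** The first inequality is part of Lemma 1. If $V(n)=0$, then $U(n)\le nV(1)=0$, so assume $V(n)>0$.

Let $2^J$ be the least power of two with $2^J\ge n$, and let $L=\lceil\log_2(J+1)\rceil$. Put
$$N_{L-i}=\max\{1,\,2^{J+1-2^i}\}\quad(0\le i\le L),\qquad g_l=N_{l-1}\quad(1\le l\le L).$$
Then $N_0=1$, $N_L=2^J$ and $N_l^2/g_l\le2^{J+1}\le4n$. By subadditivity, $\Gamma_l=4V(n)$ satisfies (2) with $b=0$.

Each bracket in Lemma 5 is at most 2, so each interval costs at most a constant times $(L+1)V(n)$. A reference with three shifts, stopped at any round $t\le n$ and padded to $N_L$, is constant on at most five intervals. Hence $U(n)\lesssim(L+1)V(n)$. ∎

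**Proof of Theorem 4(b).** Let $\omega(s)=1$ on $[0,1/n]$ and $\omega(s)=1/\log(ens)$ on $[1/n,1]$. This function is nonincreasing. For $a\in[1/n,1]$ and $z\in\{0,1\}$, define
$$\ell(a,z)=\int_0^a\omega(s)\,ds+z\int_a^1\frac{\omega(s)}s\,ds.$$
In the coordinate $x=\int_a^1\omega(s)\,ds/s\in[0,\log\log(en)]$, this loss is $H(x)+zx$ with $H'(x)=-a$. Since $a$ decreases in $x$, the function $H$ is convex and 1-Lipschitz.

We work in the coordinate $a$. If $z$ has mean $q$, the expected loss has derivative $\omega(a)(1-q/a)$, so it is minimized at $a=q$.

*One shift.* Choose a uniformly random round in $[1,n]$. Play $z=0$ before it, play $z=1$ in it, and stop. Given that round $t$ is reached, $z_t=1$ with probability $1/k$, where $k=n-t+1$. Keeping only the second term of the minimal expected loss, the learner's expected total loss is at least
$$\frac1n\sum_{k=1}^n\int_{1/k}^1\frac{\omega(s)}s\,ds=\log\log(en)-\frac1n\sum_{k=1}^n\log\log\frac{en}k\ge\log\log(en)-1.$$
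Here we used $\log\log(en/k)\le\log(n/k)$ and $n^n/n!\le e^n$. The reference that plays $a=1/n$ on the zeros and $a=1$ in the last round loses at most 2. Thus $U(n)\ge\log\log(en)-3$.

*Static regret.* Let $k$ be the number of ones before round $t$. Play
$$a_t=\begin{cases}1/\sqrt{nt}&\text{if }k=0,\\ k/t&\text{if }0<kt<n,\\ (k+1)/t&\text{if }kt\ge n.\end{cases}$$
These points lie in $[1/n,1]$, and the three cases occur in this order.

Enlarge the set of references to $[0,1]$, with $\ell(0,0)=0$ and $\ell(0,1)=\infty$. The best reference for the first $t$ rounds is $(k+z_t)/t$. By the be-the-leader inequality [25], playing that point in each round $t$ loses no more than any fixed point. So the regret is at most
$$\sum_t\Big[\ell(a_t,z_t)-\ell\big((k+z_t)/t,\,z_t\big)\Big].$$
We bound the contribution of each case.

1. When $k=0$, the zeros contribute at most $\sum_t1/\sqrt{nt}\le2$. The first one contributes at most $\omega(a_t)\log\sqrt{n/t}\le1$.
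2. When $0<kt<n$, the zeros contribute nothing, and a one contributes at most $\omega(k/t)/k$. Let $k^*$ be the value of $k$ in the last round of this case. Throughout the case $n/t>k^*$, so $\omega(k/t)\le1/\log(ek^*)$. The total is at most $\sum_{k\le k^*}1/(k\log(ek^*))\le1$.
3. When $kt\ge n$, the ones contribute nothing, and a zero contributes at most $\omega(k/t)/t$. Let $t_0$ be the first round of this case. Then $nk/t\ge k\ge n/t_0$, so the total is at most $\sum_{t=t_0}^n1/(t\log(en/t_0))\le1$.

Hence $V(n)\le5$. ∎

## References

[1] Y. Zhao, S. Qiu, J. Liu. Proximal online gradient is optimum for dynamic regret: a general lower bound. arXiv:1810.03594.

[2] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[3] K. Sridharan, A. Tewari. Convex games in Banach spaces. COLT, 2010.

[4] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

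[5] V. Vovk. A game of prediction with expert advice. JCSS, 1998.

[6] T. van Erven, M. Reid, R. Williamson. Mixability is Bayes risk curvature relative to log loss. JMLR, 2012.

[7] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. JMLR, 2015.

[8] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

[9] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

[10] D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning, COLT, 2021; and Optimal dynamic regret in proper online learning with strongly convex losses and beyond, AISTATS, 2022.

[11] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.

[12] Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423.

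[13] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

[14] A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization. arXiv:2406.01577.

[15] R. Hou, X. Li, Y. Shi. Dynamic regret for online composite optimization. arXiv:2303.12989.

[16] A. György, T. Linder, G. Lugosi. Efficient tracking of large classes of experts. IEEE Transactions on Information Theory, 2012.

[17] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[18] S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. NeurIPS, 2024.

[19] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[20] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[21] W. Koolen, S. de Rooij. Universal codes from switching strategies. arXiv:1311.6536.

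[22] E. S. Page. Continuous inspection schemes. Biometrika, 1954.

[23] K. Fan. Minimax theorems. PNAS, 1953.

[24] Yu. Brudnyi, N. Krugljak. *Interpolation Functors and Interpolation Spaces*. North-Holland, 1991.

[25] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
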